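# The Decidable Shapes of DL-Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which shapes of DL-clauses, the implications over concepts, roles, and equality used by hypertableau reasoners, have a decidable satisfiability problem. The shape of a clause records which pairs of variables occur in role atoms of the antecedent, in role atoms of the consequent, and in equalities. It restricts neither predicates nor recursion. We work over arbitrary models and always admit basic clauses, which can express $\mathcal{ALCI}$ with reflexive and disjoint roles. We show that there are then exactly three maximal decidable sets of shapes, which we call *local*, *separated*, and *acyclic*. The main new case is the separated one, which allows nominals, inverse roles, number restrictions, cyclic antecedents, and composite keys on unnamed individuals to be combined. We prove that each satisfiable separated knowledge base has a forest-shaped model with an Ackermannian bound on the number of roots, although finite satisfiability is undecidable. We also classify the shapes of Horn rules over simple roles that can be added to $\mathcal{SHOIQ}^+$ without a safety condition.

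## 1. Introduction

Description logics (DLs) (Baader, Calvanese, McGuinness, Nardi, & Patel-Schneider, 2007) are the logics behind the Web Ontology Language (OWL). They owe their decidability largely to a syntax that limits how an axiom can relate several objects. Applications often need more, such as rules with cyclic conditions, or keys that identify an object by several of its neighbors. Adding arbitrary rules, as in the Semantic Web Rule Language (SWRL), makes reasoning undecidable (Levy & Rousset, 1998; Horrocks, Patel-Schneider, Bechhofer, & Tsarkov, 2005). The usual remedy is *DL-safety*, under which rules apply only to named individuals (Motik, Sattler, & Studer, 2005).

The hypertableau calculus of Motik, Shearer, and Horrocks (2009) puts axioms and rules into one syntax. It translates an ontology in the DL $\mathcal{SHOIQ}^+$ into *DL-clauses*, which are implications that can derive concepts, roles, at-least restrictions, and equalities. The calculus is designed for *HT-clauses*, whose variables are arranged in a star. Motik et al. observed that these already express more than their translation requires. The observation raises a natural question: which arrangements of variables in DL-clauses lead to a decidable logic?

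In this paper, we answer this question. The *shape* of a clause consists of the graph formed by the role atoms of its antecedent, the pairs of variables on which it can derive roles, and the pairs it can equate. We call a pair of variables *tight* in a graph if no induced path with three or more edges joins them, and we distinguish three classes of shapes.

- A shape is *local* if roles are derived only on edges of the antecedent, and equated variables are at distance at most two.
- A shape is *separated* if roles are derived only on edges of the antecedent, and all equated pairs are tight.
- A shape is *acyclic* if the edges of the antecedent and the derived edges together form a forest in which all equated pairs are tight.

Our main result (Theorem 2) concerns knowledge bases built from clauses of given shapes and from basic clauses with at most two variables. Their satisfiability over arbitrary models is decidable *if and only if* the given shapes are all local, all separated, or all acyclic.

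Local clauses can be handled by ordinary unraveling, and we reduce acyclic clauses to two-variable logic with counting. Most of the work concerns separated clauses. They combine nominals, inverse roles, and number restrictions with arbitrary antecedents, so they subsume the conjunctive query entailment problem solved by Rudolph and Glimm (2010). In addition, their cyclic antecedents can derive equalities. This makes objects unique in ways that the nominal introduction rules of Horrocks and Sattler (2007) and Motik et al. (2009) do not detect. We give a more general way of introducing roots, together with a one-sided form of blocking, and prove that an Ackermannian number of roots suffices (Theorem 1). The proof is combinatorial and does not rely on earlier results about query entailment.

We then apply these results to rules. For Horn rules over simple roles, there are exactly two maximal sets of shapes that can be added to $\mathcal{SHOIQ}^+$ without losing decidability (Theorem 3). Neither requires DL-safety. Finally, we show that infinite models are essential: finite satisfiability of separated knowledge bases is undecidable (Theorem 4).

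## 2. Preliminaries

We use atomic concepts, atomic roles, and individuals, with the usual first-order semantics and without the unique name assumption. A *role* is an atomic role $R$ or its inverse $R^-$, and $R^-(x,y)$ stands for $R(y,x)$. A *literal concept* is $\top$, $\bot$, an atomic concept, or a negated atomic concept. For a role $S$, a literal concept $B$, and $n\ge1$, the concept ${\ge}n\,S.B$ contains the elements that are $S$-related to at least $n$ instances of $B$. We write $\exists S.B$ if $n=1$.

A *DL-clause* is a universally quantified implication

$$U_1\wedge\dots\wedge U_m\to V_1\vee\dots\vee V_{m'}\qquad(m,m'\ge0),$$

where each $U_i$ has the form $A(x)$ or $R(x,y)$, and each $V_j$ has the form $A(x)$, ${\ge}n\,S.B(x)$, $R(x,y)$, or $x\approx y$. Here $A$ and $R$ are atomic, and $x$ and $y$ are variables. The two variables can coincide in a role atom, but not in an equality. Variables of the consequent need not occur in the antecedent. A *rule* is a DL-clause with at most one atom in the consequent.

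An *ABox* is a finite nonempty set of assertions $B(a)$, $R(a,b)$, $a\approx b$, and $a\not\approx b$. A *knowledge base* $\mathcal K=(\mathcal C,\mathcal A)$ consists of a finite set of DL-clauses and an ABox. Its size is $|\mathcal K|$, with numbers coded in binary.

We call a $\mathcal{SHOIQ}^+$ knowledge base in the sense of Motik et al. (2009) an *ontology*. A role of an ontology is *simple* if it has no transitive subrole. We use only the following properties of the standard translation by transitivity elimination, normalization, and clausification (Motik et al., 2009, Section 4.1). Before applying it, we write symmetry axioms as role inclusions and declare the inverses of transitive roles transitive.

**Fact 1.** *From an ontology one can compute a knowledge base such that a model of either can be turned into a model of the other by reinterpreting only fresh symbols and nonsimple roles. Each resulting clause is of one of two kinds:*

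- *a role inclusion $S(x,y)\to S'(x,y)$; or*
- *a clause that derives no role atom on two distinct variables, whose antecedent forms a star together with isolated variables, and whose equalities join two leaves of the star, or its center and an isolated variable.*

*The isolated variables arise only from nominals.*

Let $I$ be an interpretation with domain $\Delta^I$. We consider only the symbols of the knowledge base at hand. Two elements are *adjacent* if they are distinct and some role relates them. The *type* $\mathsf{tp}_I(d,e)$ is the set of all atomic concept atoms, role atoms, and equalities over the variables $x,y$ that hold for $x\mapsto d$ and $y\mapsto e$. In particular, it records whether $d=e$.

Graphs are undirected, and paths do not repeat vertices. A path is *induced* if no edge joins two of its nonconsecutive vertices. A function is *Ackermannian* if it is bounded by the Ackermann function applied to a primitive recursive function.

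## 3. Motivation and Overview

We define shapes in Section 3.1, explain the difficulties posed by separated clauses in Section 3.2, and discuss related work in Section 3.3.

### 3.1 Shapes of DL-Clauses

**Definition 1** (Shape). *A* shape *is a tuple $\sigma=(X,E,H,Q)$, where $X$ is a finite set of variables and $E$, $H$, and $Q$ are sets of two-element subsets of $X$. In* the shape of a clause*, $X$ contains the variables of the clause, and $E$, $H$, and $Q$ contain the pairs that occur in a role atom of the antecedent, in a role atom of the consequent, and in an equality, respectively. A clause* fits *$\sigma$ if, up to renaming, its shape is $(X',E,H',Q')$ with $X'\subseteq X$, $H'\subseteq H$, and $Q'\subseteq Q$.*

*A clause is* basic *if it has at most one variable or has the shape $(\{x,y\},\{\{x,y\}\},\emptyset,\emptyset)$. For a set of shapes $\Sigma$, a* $\Sigma$-knowledge base *is a knowledge base each of whose clauses is basic or fits a shape in $\Sigma$.*

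Basic clauses suffice to express $\mathcal{ALCI}$ with reflexive and disjoint roles. We call $\Sigma$ *decidable* if some algorithm decides satisfiability correctly on all $\Sigma$-knowledge bases. The set $\Sigma$ can be infinite.

**Definition 2** (Classes of Shapes). *A pair of distinct vertices is* tight *in a graph if no induced path with at least three edges joins them. A shape $(X,E,H,Q)$ is*

- local *if $H\subseteq E$ and each pair in $Q$ is at distance at most two in $(X,E)$;*
- separated *if $H\subseteq E$ and each pair in $Q$ is tight in $(X,E)$;*
- acyclic *if $(X,E\cup H)$ is a forest in which each pair in $Q$ is tight.*

*A clause belongs to one of these classes if its shape does, and a knowledge base does if all its clauses do.*

Basic clauses belong to all three classes, and a clause that fits a shape in one of the classes belongs to that class.

The word "separated" reflects the following observation: *a nonadjacent pair is tight if and only if deleting its common neighbors disconnects it.* Indeed, a shortest path that joins the pair and avoids the common neighbors is induced and has at least three edges. Conversely, an induced path with at least three edges contains no common neighbor of its ends.

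Consider the following clauses.

$$\mathit{reviews}(x,y)\wedge\mathit{author}(y,u)\wedge\mathit{worksFor}(u,v)\wedge\mathit{worksFor}(x,v)\to\mathit{conflict}(x,y)\tag{1}$$

$$\mathit{course}(x,v)\wedge\mathit{course}(z,v)\wedge\mathit{student}(x,u)\wedge\mathit{student}(z,u)\to x\approx z\tag{2}$$

$$\begin{gathered}\mathit{course}(x,v)\wedge\mathit{course}(z,v)\wedge\mathit{student}(x,u)\wedge\mathit{student}(z,u')\\{}\wedge\mathit{email}(u,w)\wedge\mathit{email}(u',w)\to x\approx z\end{gathered}\tag{3}$$

$$O(x)\wedge O(z)\to x\approx z\tag{4}$$

$$A(x)\wedge B(z)\to R(x,z)\tag{5}$$

Table 1 classifies them and shows that none of the three classes contains another. Theorem 2 implies, for example, that the shapes of (3) and (4) are decidable separately but not together.

Table 1: Classes of the Example Clauses

| Clause | Local | Separated | Acyclic |
|---|---|---|---|
| (1) cyclic rule | yes | yes | no |
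| (2) composite key | yes | yes | no |
| (3) key with a path | yes | no | no |
| (4) nominal | no | yes | yes |
| (5) concept product | no | no | yes |

All HT-clauses are acyclic. The clauses of Fact 1 are also separated, and they are local if the ontology has no nominals.

### 3.2 The Separated Case at a Glance

Hypertableau reasoning represents a model by finitely many *roots* and a forest of other elements, which can have edges to the roots. Unraveling copies the elements of the forest, so an element that must not be copied has to become a root. The nominal introduction rule recognizes such elements by an at-most restriction on a neighboring root.

This is insufficient for clause (2). Suppose that the course and the student of an enrollment are both roots. Neither root needs to satisfy an at-most restriction, and yet two copies of the enrollment violate (2). We say that the enrollment is *pinned* by the two roots. For a clause with several equalities, it is not obvious which elements should count as pinned. Lemma 3 provides a suitable notion and shows that each tuple of roots pins only boundedly many elements.

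We cannot simply promote every pinned element to a root. Consider an infinite chain $a_0,a_1,\dots$ that starts at a nominal, in which each element has exactly one successor and each element other than $a_0$ has exactly one predecessor. Then $a_0$ pins $a_1$. Once $a_1$ is a root, it pins $a_2$, and so on. Blocking by an element with the same neighboring roots does not help, since a pinned element can be the only one that has those neighbors.

We therefore let $e$ block $d$ if their neighborhoods carry the same labels and each root in the neighborhood of $e$ occurs at the same position in the neighborhood of $d$. The converse is not required. In the chain, an element sufficiently far from $a_0$ can then be blocked by a much later one, which sees no roots. We promote an element only if it has no unpinned blocker. Lemma 4 shows that this process stops, and Lemma 7 shows that unraveling along blockers produces a model.

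### 3.3 Related Work

#### 3.3.1 Rules and Keys

DL-safe rules (Motik et al., 2005) restrict the range of variables. DL rules (Krötzsch, Rudolph, & Hitzler, 2008) have tree-shaped antecedents and, in expressive DLs, inherit a regularity condition on role names. Such conditions concern predicates and are complementary to a classification by shape. The condition $H\subseteq E$ is the one used in guarded negation (Bárány, ten Cate, & Segoufin, 2015), which cannot express functionality. Amarilli and Benedikt (2015) combined rules that export one variable with the guarded two-variable fragment with counting, in a setting without nominals.

Our local shapes generalize the shapes of the local identification constraints of Calvanese, De Giacomo, Lembo, Lenzerini, and Rosati (2008), from whom we take the name. Their decidability follows by a standard unraveling argument. Toman and Weddell (2008) studied the decidability of keys and functional dependencies over paths of functions, as well as their relationship with nominals.

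#### 3.3.2 Query Entailment

The closest earlier result is the decidability of entailment of unions of conjunctive queries in $\mathcal{ALCHOIQ}b$ (Rudolph & Glimm, 2010). In our terms, it allows arbitrary antecedents, but equalities come only from number restrictions and nominals. Rudolph and Glimm avoid infinitely many new nominals by replacing parts of a model with limits of infinite sequences of such parts. Our blocking is inspired by this replacement, although our blockers are ordinary elements of the given model. Queries with inequalities or negation are undecidable in general, even for lightweight DLs (Rosati, 2007; Gutiérrez-Basulto, Ibáñez-García, Kontchakov, & Kostylev, 2015).

#### 3.3.3 Techniques

Connected nonadjacent tight pairs are known as *two-pairs* (Hayward, Hoàng, & Maffray, 1989). Lemma 3 uses the classical branching bound on small transversals (cf. Erdős & Lovász, 1975), in the spirit of representative families (Monien, 1985). The estimate in Lemma 4 is of the kind used for Dickson's lemma (Figueira, Figueira, Schmitz, & Schnoebelen, 2011). Our undecidability proofs combine known devices: grammars (Baldoni, Giordano, & Martelli, 1998), word problems (Schmidt-Schauß, 1989), role complements (Rosati, 2007), and spy points (Blackburn & Seligman, 1995).

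## 4. Checking Satisfiability in the Three Classes

We treat local clauses in Section 4.1. In Section 4.2 we prove a lemma about equalities, which we apply to separated clauses in Section 4.3 and to acyclic clauses in Section 4.4.

### 4.1 Forest Models and Local Clauses

**Definition 3** (Forest Model). *A* forest model *of $\mathcal K$ is a countable model with a finite set of* roots *that contains the interpretations of all individuals of $\mathcal K$, such that the adjacency graph on the remaining elements is a forest.*

**Lemma 1.** *Given $\mathcal K$ and $n$, one can decide in primitive recursive time whether $\mathcal K$ has a forest model with at most $n$ roots.*

*Proof.* Try each of the finitely many interpretations on at most $n$ roots. The remaining forest can be identified with a prefix-closed subset of $\mathbb N^*$ from which the empty word has been removed. Finitely many unary predicates record, for each node, its concepts and the roles that connect it to itself, to its parent, and to each root. Satisfaction of $\mathcal K$ is first-order expressible in these predicates. The existence of a model is thus a monadic second-order statement about the tree $\mathbb N^*$. Such statements are decidable by the theorem of Rabin (1969), whose automata constructions are primitive recursive. □

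**Lemma 2.** *Each satisfiable local knowledge base has a forest model whose roots are the interpretations of its individuals.*

*Proof.* Let $I$ be a countable model, and let $F$ be the set of its named elements. The elements of $J$ are the sequences $(d_0,\dots,d_n)$ such that $d_0\in F$, $d_1\notin F$ if $n\ge1$, consecutive entries are adjacent, and $d_{i+1}\ne d_{i-1}$. We identify $(d_0)$ with $d_0$ and write $\mathsf{last}(t)$ for the last entry of $t$. On $F$, let $J$ agree with $I$. If $t$ extends $s$ by one entry, let $\mathsf{tp}_J(s,t)=\mathsf{tp}_I(\mathsf{last}(s),\mathsf{last}(t))$. No other elements are adjacent.

The map $\mathsf{last}$ preserves the types of equal or adjacent pairs, and it maps the neighbors of $t$ bijectively to those of $\mathsf{last}(t)$. It therefore preserves membership and nonmembership in at-least concepts, and it never identifies distinct elements at distance at most two. Hence it takes an assignment that falsifies a local clause in $J$ to one that falsifies the clause in $I$. The ABox holds in $J$ because $J$ agrees with $I$ on $F$. □

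### 4.2 Bounding the Equalities

Let $r$ be a clause with shape $(X,E,H,Q)$, let $G=(X,E\cup H)$, and let $q=|Q|$. For $p\in Q$, let $N_p$ be the set of common neighbors in $G$ of the two variables of $p$.

**Definition 4** (Matches and Admissible Sets). *A* match *of $r$ in $I$ is a map $\mu:X\to\Delta^I$ under which all antecedent atoms are true and all consequent atoms other than equalities are false. It* collapses *a pair $\{x,z\}\in Q$ if $\mu(x)=\mu(z)$. A set $P\subseteq Q$ is* admissible *if its pairs are tight and nonadjacent in $G$, and $p'\not\subseteq N_p$ for all $p,p'\in P$.*

Thus $I\models r$ if and only if each match collapses some pair. For an admissible set, only boundedly many values are needed for these collapses once the common neighbors are fixed.

**Lemma 3** (Bounding). *Let $I\models r$ and let $P$ be admissible. For each $p\in P$, there is a function $Z_p$ that assigns to each map $N_p\to\Delta^I$ a set of at most $q^{q+1}$ elements, such that the following holds. If a match $\mu$ collapses no pair outside $P$, then for some $p=\{x,z\}\in P$ we have*

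$$\mu(x)=\mu(z)\in Z_p(\mu|_{N_p}).\tag{6}$$

*Proof.* We define $Z_p$ for all $p\in Q$, initially as the constant function with value $\Delta^I$. We say that $p$ *catches* $\mu$ if (6) holds. Since $I\models r$, each match is caught by some pair. We shall replace the functions $Z_p$ for $p\in P$, one at a time, with functions of the required size while preserving this property. This proves the lemma, because a pair that catches $\mu$ is collapsed by $\mu$.

Consider $p=\{x,z\}\in P$, and let $N=N_p$. Let $X_1$ be the component of $x$ in $G-N$, and let $X_2=X\setminus(N\cup X_1)$. By tightness, $z\in X_2$. No edge joins $X_1$ and $X_2$. Call a pair in $Q$ *crossing* if it meets both sets. The pair $p$ is crossing, and $N_{p'}\subseteq N$ for each crossing $p'$.

For a noncrossing $p'$, there is an $i\in\{1,2\}$ such that whether $p'$ catches $\mu$ depends only on the restriction of $\mu$ to $N\cup X_i$. Indeed, if $p'$ meets $X_i$, then $p'\cup N_{p'}\subseteq N\cup X_i$. Otherwise $p'\subseteq N$, so $p'\notin P$ by admissibility, and $Z_{p'}$ is still constant. Similarly, each atom of $r$ other than an equality has all its variables in $N\cup X_1$ or all in $N\cup X_2$.

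Fix $\nu:N\to\Delta^I$, and let $M$ be the set of matches that extend $\nu$ and are caught by no noncrossing pair. By the previous paragraph, if $\mu_1,\mu_2\in M$, then the map that agrees with $\mu_i$ on $N\cup X_i$ for $i=1,2$ is also in $M$. Some crossing pair must catch it. For $\mu\in M$, let

$$W_i(\mu)=\{(p',\mu(y))\mid p'\text{ is crossing},\ y\in p'\cap X_i,\ \mu(y)\in Z_{p'}(\nu|_{N_{p'}})\}.$$

These sets have at most $q$ elements, and we have just shown that

$$W_1(\mu_1)\cap W_2(\mu_2)\ne\emptyset\quad\text{for all }\mu_1,\mu_2\in M.\tag{7}$$

Call a set a *transversal* if it meets $W_1(\mu)$ for each $\mu\in M$. There are at most $q^q$ inclusion-minimal transversals of size at most $q$. To see this, start with the empty set. Whenever the current set has fewer than $q$ elements and is not a transversal, choose one set $W_1(\mu)$ that it misses and branch on which element of that set to add. Each minimal transversal of size at most $q$ is a leaf of this tree, whose depth and branching are at most $q$.

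Let $W$ be the union of these minimal transversals, so $|W|\le q^{q+1}$. We define the new value of $Z_p(\nu)$ to be $\{d\mid(p,d)\in W\}$.

Let $\mu\in M$. By (7), $W_2(\mu)$ is a transversal. It contains a minimal one, which lies in $W$ and meets $W_1(\mu)$. Hence some $(p',d)$ belongs to $W_1(\mu)\cap W_2(\mu)\cap W$, and $\mu$ maps both variables of $p'$ to $d$. If $p'\ne p$, then $p'$ still catches $\mu$. If $p'=p$, then $d$ belongs to the new set $Z_p(\nu)$, so $p$ catches $\mu$. Each other match that extends $\nu$ is caught by a noncrossing pair, whose function is unchanged. □

### 4.3 Separated Clauses

Throughout this section, we fix a separated knowledge base $\mathcal K=(\mathcal C,\mathcal A)$ and a model $I$ of it. Let $k\ge1$ bound the number of variables in a clause, with $k\le|\mathcal K|$. For each $r\in\mathcal C$ and each set $P$ admissible for $r$, we fix functions $Z^{r,P}_p$ as in Lemma 3.

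#### 4.3.1 Blocking and Root Introduction

For each concept ${\ge}n\,S.B$ in $\mathcal C$, we choose *witness functions* $f_1,\dots,f_n$ on $\Delta^I$. If $d$ is an instance of the concept, then $f_1(d),\dots,f_n(d)$ are distinct instances of $B$ to which $d$ is $S$-related. Otherwise, $f_i(d)=d$. Let $\Phi$ be the collection of all these functions. For a word $w$ over $\Phi$, we write $w(d)$ for the result of applying its letters to $d$ in order. The empty word acts as the identity.

**Definition 5** (Tests and Labels). *A* test *consists of a clause $r\in\mathcal C$, an admissible set $P$, a pair $p\in P$, and a function $g_y\in\Phi$ for each $y\in N_p$. An element $d$* passes *the test if*

$$d\in Z^{r,P}_p\big(y\mapsto g_y(d)\big).$$

*A set $F\subseteq\Delta^I$* pins *$d$ if $d$ passes some test for which $g_y(d)\in F$ for all $y\in N_p$.*

*The* label *$\lambda(d)$ records*

- *the at-least concepts of $\mathcal C$ that contain $d$;*
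- *the types $\mathsf{tp}_I(d,d)$ and $\mathsf{tp}_I(d,f(d))$ for each $f\in\Phi$;*
- *for all $f,g\in\Phi$, whether $f(d)=g(d)$ and whether $f(g(d))=d$; and*
- *the tests that $d$ passes.*

Labels do not depend on $F$, and their number has an elementary bound in $|\mathcal K|$. By Lemma 3, a finite nonempty set $F$ pins at most $c|F|^k$ elements, where $c$ is also elementary in $|\mathcal K|$. Neither bound depends on $I$.

**Definition 6** (Blocking). *For $F\subseteq\Delta^I$, we write $e\preceq_j d$ if, for each word $w$ over $\Phi$ of length at most $j$,*

- *$\lambda(w(e))=\lambda(w(d))$, and*
- *$w(e)\in F$ implies $w(d)=w(e)$.*

*An element $e$ is a* blocker *of $d$ with respect to $F$ if $e\preceq_k d$ and $F$ does not pin $e$.*

Each relation $\preceq_j$ is reflexive and transitive. For $j\ge1$, the relation $e\preceq_j d$ implies both $e\preceq_{j-1}d$ and $f(e)\preceq_{j-1}f(d)$ for each $f\in\Phi$. An element that is not pinned is its own blocker.

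**Lemma 4** (Termination). *There is a finite set $F\subseteq\Delta^I$ that contains all named elements, such that each element outside $F$ has a blocker with respect to $F$. Its size is bounded by a computable Ackermannian function of $|\mathcal K|$.*

*Proof.* Let $F_0$ be the set of named elements. As long as some element outside $F_i$ has no blocker with respect to $F_i$, choose such an element $d_i$ and let $F_{i+1}=F_i\cup\{d_i\}$. The elements $d_i$ are distinct. We fix a run of this process and bound its length.

Let $\Omega$ be the set of words over $\Phi$ of length at most $k$, and let $m=|\Omega|$. The *color* of $d$ is the tuple $(\lambda(w(d)))_{w\in\Omega}$. A *region* consists of a color and a partial map $\rho$ from $\Omega$ to $\Delta^I$. It contains the elements $d$ of that color such that $w(d)=\rho(w)$ whenever $\rho(w)$ is defined. Its *rank* is the number of words on which $\rho$ is undefined. A region of rank zero contains at most one element, because $\Omega$ contains the empty word.

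We construct finite lists of regions $\mathcal L_i$ such that each $d_j$ with $j\ge i$ belongs to a region in $\mathcal L_i$. The list $\mathcal L_0$ has one region of rank $m$ for each color. To obtain $\mathcal L_{i+1}$, remove from $\mathcal L_i$ a region that contains $d_i$. If its rank is zero, it contains no later $d_j$, and we add nothing. Otherwise, let $\rho$ be its partial map, and add

- for each element pinned by $F_i$, a region of rank zero that contains it; and
- for each $w\in\Omega$ on which $\rho$ is undefined and each $a\in F_i$, the region with the same color and the map $\rho\cup\{w\mapsto a\}$.

Suppose that $j>i$, that $d_j$ lies in the removed region, and that $F_i$ does not pin $d_j$. The elements $d_j$ and $d_i$ have the same color, but $d_j$ is not a blocker of $d_i$ with respect to $F_i$. Hence $w(d_j)\in F_i$ and $w(d_j)\ne w(d_i)$ for some $w\in\Omega$. Since both elements lie in the removed region, $\rho(w)$ is undefined. Thus $d_j$ lies in one of the added regions, as required.

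Each step replaces one region by at most $m|F_i|+c|F_i|^k$ regions of smaller rank. Let $v_i\in\mathbb N^{m+1}$ list the numbers of regions in $\mathcal L_i$ by decreasing rank. The vectors $v_i$ decrease strictly in the lexicographic order, so the process stops.

Since $|F_i|=|F_0|+i$, the entries of $v_i$ are less than $2^{n_0+i}$ for some computable $n_0$ that is elementary in $|\mathcal K|$. Define $L_0(n)=n+1$, and let $L_{j+1}(n)$ be the result of applying $L_j$ to $n$ exactly $2^n$ times. Consider a strictly decreasing sequence in $\mathbb N^j$, indexed consecutively from $n$, in which the vector with index $i$ has entries less than $2^i$. All its indices are less than $L_j(n)$. This follows by induction on $j$, since the sequence splits into at most $2^n$ blocks with constant first entry. Our process therefore takes fewer than $L_{m+1}(n_0)$ steps, which is an Ackermannian bound. □

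#### 4.3.2 Unraveling

We fix $F$ as in Lemma 4 and choose a blocker $\beta(d)$ for each $d\notin F$. Note that $\beta(d)\notin F$, since otherwise the empty word would give $d=\beta(d)$. Let

$$F^+=F\cup\{f(a)\mid a\in F,\ f\in\Phi\}.$$

We construct an interpretation $J$ whose roots are the elements of $F^+$. Its other elements, called *nodes*, are sequences $(a,d_1,\dots,d_n)$ with $n\ge1$, $a\in F^+\setminus F$, and $d_i\notin F$. The *parent* of a node is obtained by deleting the last entry, where $(a)$ is identified with $a$. A parent is thus never in $F$. For a node $t$, let $\mathsf{last}(t)$ be its last entry, and let $\mathsf{blk}(t)=\beta(\mathsf{last}(t))$. For a root $a$, let $\mathsf{last}(a)=\mathsf{blk}(a)=a$. In both cases, $\mathsf{blk}(t)\preceq_k\mathsf{last}(t)$.

**Definition 7** (Unraveling). *The domain $\Delta^J$ is the smallest set that contains $F^+$ and is closed under the following operations $t\mapsto f[t]$ for $f\in\Phi$. For a root $a$, let $f[a]=f(a)$ if $f(a)\in F^+$, and let $f[a]=(a,f(a))$ otherwise. For a node $t$ with parent $s$, $d=\mathsf{last}(t)$, and $e=\mathsf{blk}(t)$, let*

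$$f[t]=\begin{cases}t&\text{(a) if }f(d)=d,\\ s&\text{(b) if }f(d)=\mathsf{blk}(s),\\ f(e)&\text{(c) if }f(e)\in F,\\ (t,f(e))&\text{(d) otherwise.}\end{cases}$$

*On $F^+$ and on the individuals, $J$ agrees with $I$. For each node $t$, with $s$, $d$, and $e$ as above, let*

- *$\mathsf{tp}_J(s,t)=\mathsf{tp}_I(\mathsf{blk}(s),d)$, and*
- *$\mathsf{tp}_J(t,f(e))=\mathsf{tp}_I(e,f(e))$ for each $f\in\Phi$ with $f(e)\in F$.*

*No other elements are adjacent in $J$.*

If $t=g[s]$ is a child of $s$, then $d=g(\mathsf{blk}(s))$, and this element differs from $\mathsf{blk}(s)$. For a root $s$ this holds because $d\notin F^+$. For a node $s$ it holds because case (a) did not apply and $\mathsf{blk}(s)$ has the label of $\mathsf{last}(s)$. Furthermore, neither $d$ nor $\mathsf{blk}(s)$ is in $F$, whereas $f(e)\in F$ implies $f(d)=f(e)\in F$. Cases (a)–(c) are therefore mutually exclusive. The prescribed types are consistent because $\lambda(d)=\lambda(e)$. Clearly, $J$ is countable and its nodes form a forest.

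**Lemma 5** (Witnesses). *Let $t\in\Delta^J$, $d=\mathsf{last}(t)$, and $f,g\in\Phi$. Then $\mathsf{tp}_J(t,f[t])=\mathsf{tp}_I(d,f(d))$, and $f[t]=g[t]$ if and only if $f(d)=g(d)$. Consequently, each at-least concept of $\mathcal C$ that contains $d$ in $I$ contains $t$ in $J$.*

*Proof.* For roots, the claims are immediate. Let $t$ be a node and let $e=\mathsf{blk}(t)$. The claim about types holds by construction in cases (a) and (b). In cases (c) and (d), the type is $\mathsf{tp}_I(e,f(e))$, which equals $\mathsf{tp}_I(d,f(d))$ because $\lambda(e)=\lambda(d)$.

The labels also ensure that $f(d)=g(d)$ if and only if $f(e)=g(e)$. If these equalities hold, then the same case applies to $f$ and $g$ and gives the same result. Conversely, different cases give different results, and within one case $f[t]=g[t]$ implies one of the two equalities. The last claim follows by considering the witness functions of the concept. □

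We next show that each small part of $J$ can be mapped back to $I$.

**Lemma 6** (Local Maps). *For each $Y\subseteq\Delta^J$ with $|Y|\le k$, there is a map $h:Y\to\Delta^I$ such that, for all $t,u,u'\in Y$,*

1. *$\mathsf{blk}(t)\preceq_1h(t)$, and $h(t)=t$ if $t$ is a root;*
2. *if $t$ and $u$ are equal or adjacent, then $\mathsf{tp}_J(t,u)=\mathsf{tp}_I(h(t),h(u))$; and*
3. *if $t\notin F$, and $u$ and $u'$ are distinct and both adjacent to $t$, then $h(u)\ne h(u')$.*

*Proof.* If $t$ has a parent $s\in Y$, choose $g\in\Phi$ with $t=g[s]$ and let $h(t)=g(h(s))$. Otherwise, let $h(t)=\mathsf{last}(t)$.

(Property 1) Let $j\le k-1$ be the number of recursive steps in the definition of $h(t)$. We show $\mathsf{blk}(t)\preceq_{k-j}h(t)$ by induction on $j$. For $j=0$, this is $\mathsf{blk}(t)\preceq_k\mathsf{last}(t)$. For $j>0$, we have

$$\mathsf{blk}(t)\preceq_k\mathsf{last}(t)=g(\mathsf{blk}(s))\preceq_{k-j}g(h(s))=h(t).$$

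This proves Property 1. In particular, $h(t)$, $\mathsf{blk}(t)$, and $\mathsf{last}(t)$ have the same label.

We record two consequences. By Lemma 5 and the equality of labels, for $t\in Y$ we have

$$f[t]=f'[t]\iff f(h(t))=f'(h(t)).\tag{8}$$

If $t\in Y$ has a parent $s\in Y$ and $g$ is the function chosen above, then

$$f[t]=s\iff f(g(\mathsf{blk}(s)))=\mathsf{blk}(s)\iff f(h(t))=h(s).\tag{9}$$

The first equivalence is case (b), and the second follows from $\lambda(\mathsf{blk}(s))=\lambda(h(s))$.

We now show that

$$h(f[t])=f(h(t))\quad\text{whenever }t,f[t]\in Y.\tag{10}$$

This is immediate if $t$ is a root. For a node $t$, case (a) follows from the equality of labels, and case (b) from (9). In case (c), $f[t]=f(\mathsf{blk}(t))\in F$, so Property 1 gives $f(h(t))=f[t]=h(f[t])$. Case (d) follows from (8) and the definition of $h$.

(Property 2) For $t=u$, the claim follows from the equality of labels. An adjacent pair either consists of two roots, which $h$ fixes, or has the form $\{t,f[t]\}$. In the latter case, Lemma 5, the equality of labels, and (10) give

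$$\mathsf{tp}_J(t,f[t])=\mathsf{tp}_I(h(t),f(h(t)))=\mathsf{tp}_I(h(t),h(f[t])).$$

(Property 3) If $t\in F^+\setminus F$, then each neighbor of $t$ is a root or a child $(t,d)$ with $d\notin F^+$. The map $h$ fixes the former and sends the latter to $d$, so it is injective on the neighbors in $Y$. If $t$ is a node, then each neighbor of $t$ is its parent or has the form $f[t]$. Distinct neighbors in $Y$ then have distinct images by (8), (9), and (10). □

The map $h$ can still identify elements whose common neighbors all lie in $F$. The tests were introduced to deal with this case.

**Lemma 7** (Model Construction). *$J$ is a forest model of $\mathcal K$.*

*Proof.* The ABox holds because $J$ agrees with $I$ on $F^+$. Assume that $J$ violates a clause $r\in\mathcal C$ with shape $(X,E,H,Q)$. Then $r$ has a match $\mu$ in $J$ that collapses no pair. Let $h$ be the map from Lemma 6 for $Y=\mu(X)$, and let $\mu'=h\circ\mu$.

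Since $H\subseteq E$, the variables of each role atom of $r$ are mapped by $\mu$ to equal or adjacent elements. By Property 2, each role atom and each atomic concept atom thus has the same truth value under $\mu$ and $\mu'$. An at-least atom that is true under $\mu'$ is also true under $\mu$, by the equality of labels and Lemma 5. Hence $\mu'$ is a match in $I$. Let $P$ be the set of pairs that it collapses.

We show that $P$ is admissible. Let $p=\{x,z\}\in P$. The elements $\mu(x)$ and $\mu(z)$ are distinct but have the same image under $h$. By Property 1, they are not both roots. By Property 2, they are not adjacent, so $p\notin E$. For $y\in N_p$, the element $\mu(y)$ is equal or adjacent to each of them, and it must therefore be adjacent to both. Property 3 gives $\mu(y)\in F$. Thus

$$\mu(N_p)\subseteq F\quad\text{and}\quad\mu(p)\not\subseteq F^+\qquad\text{for each }p\in P.\tag{11}$$

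It follows that $p'\not\subseteq N_p$ for all $p,p'\in P$. The pairs of $P$ are tight because $r$ is separated, so $P$ is admissible.

By Lemma 3, some $p=\{x,z\}\in P$ satisfies $\mu'(x)=\mu'(z)\in Z^{r,P}_p(\mu'|_{N_p})$. By (11), we may assume that $t=\mu(x)$ is a node. Let $e=\mathsf{blk}(t)$. For each $y\in N_p$, the element $\mu(y)$ lies in $F$ and is adjacent to $t$, so $\mu(y)=g_y(e)$ for some $g_y\in\Phi$. Since $e\preceq_1h(t)$, we have

$$g_y(h(t))=g_y(e)=\mu(y)=\mu'(y).$$

Hence $h(t)$ passes the test given by $r$, $P$, $p$, and the functions $g_y$. The element $e$ has the same label, so it passes this test too. All elements $g_y(e)$ lie in $F$, so $F$ pins $e$. This contradicts the fact that $e$ is a blocker. □

### 4.4 Acyclic Clauses

Acyclic clauses can force all elements of an infinite model to be adjacent, so forest models do not suffice. We use instead the two-variable fragment with counting quantifiers, $\mathcal C^2$, whose satisfiability problem is decidable (Grädel, Otto, & Rosen, 1997; Pacholski, Szwast, & Tendera, 2000).

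**Lemma 8.** *From an acyclic knowledge base one can compute an equisatisfiable $\mathcal C^2$ sentence.*

*Proof.* We first eliminate equalities between different trees. For a clause $r$ with shape $(X,E,H,Q)$, let $P$ contain the pairs of $Q$ whose variables lie in different trees of $(X,E\cup H)$. Then $N_p=\emptyset$ for each $p\in P$, so $P$ is admissible. If $P\ne\emptyset$, introduce fresh atomic concepts $O_1,\dots,O_n$ with $n=|Q|^{|Q|+2}$, and state in $\mathcal C^2$ that each has at most one instance. Replace each equality $x\approx z$ on a pair of $P$ with

$$\bigvee_{i=1}^n\big(O_i(x)\wedge O_i(z)\big).$$

The resulting formulae imply $r$. Conversely, a model of $r$ satisfies them if the concepts $O_i$ enumerate the elements of the sets provided by Lemma 3. By distributivity, the modified clause is equivalent to a set of acyclic clauses in which each equality lies within one tree.

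The negation of such a clause is a conjunction of existential sentences, one for each tree. Each of them asserts a conjunction of literals. A literal has one variable, lies on an edge, or is an inequality between variables with a common neighbor. Literals with one variable, including negated at-least atoms, are expressible in $\mathcal C^2$.

Choose a root for the tree. For a variable $y$ with parent $x$, let $\psi_y(x,y)$ say that the descendants of $y$ can be assigned so as to satisfy all literals over $x$, $y$, and these descendants. If $z_1,\dots,z_m$ are the children of $y$, then $\psi_y(x,y)$ is the conjunction of the literals over $x$ and $y$ with

$$\exists z_1\dots\exists z_m\Big(\bigwedge_{i=1}^m\psi_{z_i}(y,z_i)\wedge\theta\Big),\tag{12}$$

where $\theta$ is a conjunction of inequalities among $x,z_1,\dots,z_m$.

For fixed $y$, the unary predicates $\psi_{z_i}(y,\cdot)$ divide the domain into $2^m$ possibly empty cells. The truth of (12) is a computable function of the cell that contains $x$ and of the sizes of the cells, counted up to $m+1$. If all $\psi_{z_i}$ are expressible in $\mathcal C^2$, then so is this information. By induction, each $\psi_y$ is expressible in $\mathcal C^2$. The root of the tree is handled in the same way, with $x$ omitted. Finally, the ABox is expressed using a singleton predicate for each individual. □

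We can now state the main result of this section.

**Theorem 1.** *Satisfiability is decidable for local, for separated, and for acyclic knowledge bases. Each satisfiable separated knowledge base $\mathcal K$ has a forest model whose number of roots is bounded by an Ackermannian function of $|\mathcal K|$, and satisfiability of separated knowledge bases can be decided in Ackermannian time.*

*Proof.* The local case follows from Lemmas 1 and 2, and the acyclic case from Lemma 8. In the separated case, Lemmas 4 and 7 provide a forest model with at most $(|\Phi|+1)|F|$ roots. We compute the resulting bound from $\mathcal K$ and apply Lemma 1. □

## 5. Undecidability of the Remaining Shapes

We show that each set of shapes that is not contained in one of the three classes can express clauses of one of the following two kinds.

**Definition 8** (Chain Clause). *A* chain clause of length $\ell$ *has the antecedent*

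$$S_1(x_0,x_1)\wedge\dots\wedge S_\ell(x_{\ell-1},x_\ell),$$

*where the $S_i$ are roles and the $x_i$ are distinct variables. The consequent is $R(x_0,x_\ell)$ in a* role chain clause *and $x_0\approx x_\ell$ in an* equality chain clause.

In this section, $\mathit{Id}$ is an auxiliary role that is made reflexive by the basic clause $\top\to\mathit{Id}(x,x)$.

**Lemma 9.** *Satisfiability is undecidable for knowledge bases that consist of basic clauses and role chain clauses of any fixed length $\ell\ge2$. The same holds for equality chain clauses of any fixed length $\ell\ge3$.*

*Proof.* A shorter chain can be padded with $\mathit{Id}$ atoms. The padded clause implies the original one if $\mathit{Id}$ is reflexive, and the two are equivalent if $\mathit{Id}$ is the identity. We may therefore use chains of all lengths up to $\ell$.

(Role chains) Take two context-free grammars in Chomsky normal form that do not generate the empty word, with disjoint sets of nonterminals and with start symbols $R'$ and $R''$. Regard all symbols as roles, and use the following clauses:

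- $\top\to\exists T.\top(x)$ for each terminal $T$;
- $T(x,y)\to R(x,y)$ for each production $R\Rightarrow T$;
- $R_1(x,y)\wedge R_2(y,z)\to R(x,z)$ for each production $R\Rightarrow R_1R_2$; and
- the basic clause $R'(x,y)\wedge R''(x,y)\to\bot$.

In a model, each word of terminals labels some walk. A word generated by both grammars would therefore violate the last clause. If no such word exists, we obtain a model on the set of all terminal words by letting each symbol relate $u$ to $uv$ exactly when it derives $v$. Disjointness of context-free languages is undecidable (Hopcroft & Ullman, 1979).

(Equality chains) The word problem for finitely presented semigroups is undecidable (Post, 1947). By introducing generators for the prefixes of all words involved, we may assume that all relations have the form $R_1R_2=R_3$ and that the question is whether two generators $R'$ and $R''$ are equal. For each generator $R$, use the clauses $\top\to\exists R.\top(x)$ and $R(x,y)\wedge R(x,z)\to y\approx z$. For each relation, use

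$$R_1(x,y)\wedge R_2(y,z)\wedge R_3(x,z')\to z\approx z',$$

which is a chain clause of length three. Let the ABox be $\{R'(a,b),R''(a,b'),b\not\approx b'\}$. A model is a right action of the semigroup in which $R'$ and $R''$ act differently, so these generators are not equal. Conversely, if they are not equal, we obtain a model by adjoining a unit to the semigroup, interpreting $a$ as the unit, and letting the generators act by right multiplication. □

The next lemma contracts a shape onto a shortest path or onto two isolated variables.

**Lemma 10** (Contraction). *Let $\sigma=(X,E,H,Q)$ and let $\{x,z\}\in H$ (respectively, $\{x,z\}\in Q$). In each of the following cases, one can compute a clause that fits $\sigma$ and is equivalent to $r$ whenever $\mathit{Id}$ is reflexive.*

1. *The distance of $x$ and $z$ in $(X,E)$ is $\ell<\infty$, and $r$ is a role (respectively, equality) chain clause of length $\ell$.*
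2. *The variables $x$ and $z$ are disconnected in $(X,E)$, the antecedent of $r$ consists of concept atoms on $x$ and $z$, and its consequent consists of role atoms on $x$ and $z$ (respectively, is $x\approx z$).*

*Proof.* In the first case, let $\kappa(y)$ be the minimum of $\ell$ and the distance from $x$ to $y$. On each edge $\{y,y'\}\in E$, put the atom $\mathit{Id}(y,y')$ if $\kappa(y)=\kappa(y')$, and the atom $S_i(y,y')$ if $\kappa(y)=i-1$ and $\kappa(y')=i$. Put the consequent of $r$ on $x$ and $z$. A shortest path from $x$ to $z$ carries the antecedent of $r$, so $r$ implies the new clause. Substituting $x_{\kappa(y)}$ for each $y$ gives the converse.

In the second case, add to the antecedent of $r$ an $\mathit{Id}$ atom on each edge of $E$. Clearly, $r$ implies the result. For the converse, substitute $x$ for the variables in the component of $x$, and $z$ for all other variables. □

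**Theorem 2.** *A set of shapes $\Sigma$ is decidable if and only if all its shapes are local, all are separated, or all are acyclic. Each undecidable set has an undecidable subset with at most two shapes.*

*Proof.* Sufficiency follows from Theorem 1. Assume that $\Sigma$ is contained in none of the three classes. We distinguish three cases, each of which uses at most two shapes.

(Case 1) Some shape in $\Sigma$ has a pair in $H\setminus E$ that is connected in $(X,E)$. The distance of this pair is at least two, so Lemmas 9 and 10 give undecidability.

(Case 2) Some shape in $\Sigma$ has a pair in $H$ that is disconnected in $(X,E)$. By Lemma 10, we can express $\top\to U(x,z)$ and $\top\to R(x,z)\vee\overline R(x,z)$ for fresh roles $U$ and $\overline R$. Together with the basic clause $R(x,z)\wedge\overline R(x,z)\to\bot$, these clauses make $U$ universal and $\overline R$ the complement of $R$. We introduce such a complement for each role that we need.

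Take a shape $(X,E,H,Q)\in\Sigma$ that is not acyclic, and let $G=(X,E\cup H)$. Consider a clause whose antecedent consists of role atoms on some edges of $G$ and whose consequent is empty or an equality on a pair of $Q$. It has an equivalent that fits this shape: move each atom on a pair in $H\setminus E$ to the consequent, complementing its role, and add a $U$ atom on each pair in $E$.

If $G$ has a cycle $x_0,\dots,x_\ell$ with $\ell\ge2$, we can thus express all role chain clauses of length $\ell$, by writing the consequent $R(x_0,x_\ell)$ as the antecedent atom $\overline R(x_0,x_\ell)$. Otherwise, a path with $\ell\ge3$ edges joins a pair of $Q$, and we can express all equality chain clauses of length $\ell$. Lemma 9 applies in both situations.

(Case 3) All shapes in $\Sigma$ satisfy $H\subseteq E$. Since some shape is not local, it has a pair in $Q$ that is at finite distance at least three or is disconnected. In the first situation, Lemmas 9 and 10 apply directly. In the second, Lemma 10 allows us to express (4) for a fresh concept $O$. We add the basic clauses $\top\to\exists U.O(x)$ and $\top\to\exists U^-.O(x)$ for a fresh role $U$. Every interpretation can be expanded to satisfy these three clauses. In each of their models, $O$ has a single instance $o$, which is $U$-related in both directions to every element, including itself.

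Take a shape in $\Sigma$ that is not separated. It has an induced path with $\ell\ge3$ edges that joins a pair of $Q$. Given an equality chain clause $r$ of length $\ell$, put $r$ on this path and put a $U$ atom on each other edge. The resulting clause fits the shape and follows from $r$. Since the path is induced, each $U$ atom contains a variable outside the path. Mapping all such variables to $o$ shows that the new clause also implies $r$. Lemma 9 again gives undecidability. □

For shapes that derive roles only on existing edges, the forest models used in hypertableau reasoning therefore reach the exact boundary of decidability.

**Corollary 1.** *Let all shapes in $\Sigma$ satisfy $H\subseteq E$. Then $\Sigma$ is decidable if and only if each satisfiable $\Sigma$-knowledge base has a forest model.*

*Proof.* An acyclic shape with $H\subseteq E$ is separated. If $\Sigma$ is decidable, its shapes are thus all local or all separated, and Lemmas 2 and 7 provide forest models. Conversely, if forest models suffice, then satisfiability is semidecidable by Lemma 1. Unsatisfiability is semidecidable by the completeness of first-order logic. □

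## 6. Discussion

We now apply our results to rules and queries over $\mathcal{SHOIQ}^+$, and then consider finite models.

### 6.1 Extending $\mathcal{SHOIQ}^+$ with Rules

Case 2 of Theorem 2 uses a disjunction of role atoms, which is not available in rules. The classification for rules therefore involves a different class. We call a shape $(X,E,H,Q)$ *thin* if, in $(X,E)$, no path with at least two edges joins a pair of $H$, and no path with at least three edges joins a pair of $Q$. The paths in this definition need not be induced. Clause (5) is thin but not separated, clause (1) is separated but not thin, and clause (2) is both.

**Theorem 3.** *Let $\Sigma$ be a set of shapes. Satisfiability of $\mathcal{SHOIQ}^+$ ontologies extended with rules that fit shapes in $\Sigma$ and contain only simple roles is decidable if and only if all shapes in $\Sigma$ are separated or all are thin.*

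*Proof.* (Decidability) By Fact 1, we can replace the ontology with clauses that are both separated and thin. If all shapes in $\Sigma$ are separated, Theorem 1 applies. Assume that all are thin. We reduce the problem to the separated case.

A clause that derives an atom $R(x,z)$ on distinct variables has no other consequent atom. By thinness, its antecedent has the form $\varphi_1\wedge\varphi_2\wedge\gamma$, where $\gamma$ consists of the role atoms on $\{x,z\}$, and the variables of $\varphi_1$ together with $x$ are disjoint from those of $\varphi_2$ together with $z$. Using fresh concepts, we replace the clause with $\varphi_1\to A_1(x)$, $\varphi_2\to A_2(z)$, and the *pair rule*

$$A_1(x)\wedge A_2(z)\wedge\gamma\to R(x,z).$$

This preserves satisfiability. Let $\mathcal C$ be the resulting set of clauses. For sets of atomic concepts $\Gamma$ and $\Gamma'$, let $D(\Gamma,\Gamma')$ be the set of role atoms between $x$ and $z$ that can be derived from $\Gamma(x)$ and $\Gamma'(z)$ by repeatedly applying pair rules to $(x,z)$ and $(z,x)$. We form a set of clauses $\mathcal C'$ as follows.

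- For each pair rule, $\mathcal C'$ contains its instance with $z=x$ and, for each role $S$, the rule with $S(x,z)$ added to the antecedent.
- For each other clause, $\mathcal C'$ contains all *variants* obtained by applying the following step to any number of edges $\{y,y'\}$. Choose $\Gamma$ and $\Gamma'$ such that $D(\Gamma,\Gamma')$, read over $y$ and $y'$, contains all antecedent atoms on the edge, and replace these atoms with $\Gamma(y)\wedge\Gamma'(y')$.

The set $\mathcal C'$ is finite and follows from $\mathcal C$. It is separated, because deleting edges preserves thinness, and a thin shape with $H\subseteq E$ is separated.

Conversely, let $J$ be a model of $\mathcal C'$ and the ABox. For each pair of distinct nonadjacent elements $d$ and $e$, add the atoms $D(\Gamma_d,\Gamma_e)$, where $\Gamma_d$ is the set of atomic concepts that contain $d$. Let $J'$ be the result. The pair rules hold on these pairs by the definition of $D$, and on all other pairs by the first group of clauses in $\mathcal C'$. Now consider an assignment that satisfies the antecedent of some other clause in $J'$. On each edge, it uses only old atoms or only added atoms. It therefore satisfies the antecedent of a variant in $J$. Some consequent atom is then true in $J$, and it remains true in $J'$. Thus $J'$ is a model of $\mathcal C$ and the ABox.

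(Undecidability) The basic clauses used in Lemma 9 and in Cases 1 and 3 of Theorem 2 can be written as $\mathcal{SHOIQ}^+$ axioms without transitivity, and $O$ can be defined as a nominal. All other clauses used there are rules.

Take a shape in $\Sigma$ that is not separated. If it has a connected pair in $H\setminus E$, Case 1 applies. If it has a pair in $Q$ that is not tight, the construction with $o$ from Case 3 applies. Otherwise, it has a disconnected pair in $H$, and by Lemma 10 a rule can make a fresh role $U$ universal. Now take a shape that is not thin, put a chain clause on an offending path, and put $U$ atoms on all other edges. This expresses all role chain clauses of some length $\ell\ge2$ or all equality chain clauses of some length $\ell\ge3$, so Lemma 9 applies. □

### 6.2 Queries with Inequalities and Negation

Consider Boolean conjunctive queries without individuals that can contain inequalities and negated atoms. The negation of such a query is a DL-clause. A union of queries is entailed exactly when adding all their negations causes unsatisfiability. Fact 1 and Theorem 1 thus give the following result.

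**Corollary 2.** *Entailment of unions of such queries from $\mathcal{SHOIQ}^+$ ontologies is decidable if each query satisfies the following conditions: it contains only simple roles; each negated role atom on two distinct variables is accompanied by a positive role atom on the same variables; and each inequality is on a pair that is tight in the graph of positive role atoms.*

### 6.3 Finite Models

In a finite model, keys and cyclic antecedents together can force a grid by counting. Rudolph (2016) obtained related undecidability results for finite query entailment using nonsimple roles and path expressions. The following proof needs neither.

**Theorem 4.** *Finite satisfiability of separated knowledge bases is undecidable.*

*Proof.* Consider a finite set of tiles with horizontal and vertical compatibility relations and two designated tiles. It is undecidable whether some square $\{0,\dots,n\}^2$ has a tiling with the first designated tile at $(0,0)$ and the second at $(n,n)$. This follows from the standard encoding of halting computations, in which the two corner tiles enforce the borders (see van Emde Boas, 1997).

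We use a concept $N$ for coordinates, a concept $C$ for cells, and the assertion $N(a)$. The roles $\mathit{row}$, $\mathit{col}$, $\mathit{next}$, $\mathit{next}^-$, and $\mathit{right}^-$ are declared functional. We add the following axioms, which Fact 1 turns into separated clauses without changing domains.

$$\begin{gathered}\{a\}\sqsubseteq\neg\exists\mathit{next}^-.\top\qquad N\sqsubseteq\mathit{Last}\sqcup\exists\mathit{next}.N\qquad N\sqsubseteq\{a\}\sqcup\exists\mathit{next}^-.N\\ C\sqsubseteq\exists\mathit{row}.N\sqcap\exists\mathit{col}.N\qquad N\sqsubseteq\exists\mathit{row}^-.(C\sqcap\exists\mathit{col}.\{a\})\\ C\sqcap\exists\mathit{col}.\neg\mathit{Last}\sqsubseteq\exists\mathit{right}.(C\sqcap\exists\mathit{col}.\neg\{a\})\end{gathered}$$

We also add three separated clauses.

$$\mathit{row}(x,u)\wedge\mathit{row}(z,u)\wedge\mathit{col}(x,v)\wedge\mathit{col}(z,v)\to x\approx z\tag{13}$$

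$$\mathit{row}(x,u)\wedge\mathit{col}(x,v)\to\mathit{Off}(x)\vee u\approx v\tag{14}$$

$$\begin{gathered}\mathit{col}(x,u)\wedge\mathit{right}(x,x')\wedge\mathit{col}(x',u')\wedge\mathit{next}(v,u')\\{}\wedge\mathit{row}(y,v)\wedge\mathit{col}(y,u)\wedge\mathit{Off}(y)\to\bot\end{gathered}\tag{15}$$

Further axioms give each cell exactly one tile. They assign the first designated tile if the row and the column are both $a$, and the second if both are in $\mathit{Last}$. Finally, clauses with empty consequents forbid incompatible tiles on cells that share a row and have $\mathit{next}$-related columns, or that share a column and have $\mathit{next}$-related rows. All these clauses are separated.

A tiled square yields a finite model whose elements are its coordinates and its cells, with $\mathit{Off}$ containing the cells off the diagonal.

Conversely, consider a finite model. Starting at $a$ and following $\mathit{next}$, we never repeat an element. We thus obtain a chain $c_0,\dots,c_n$ in $N$ whose last element is the first to belong to $\mathit{Last}$. Call a column $c$ *full* if, for each $v\in N$, some cell has row $v$ and column $c$. The column $c_0$ is full by the axioms.

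Assume that $c_i$ is full and $i<n$. Each cell $x$ in column $c_i$ has a $\mathit{right}$-successor $x'$ that is a cell in a column $u'\ne c_0$. The element $u'$ has a $\mathit{next}$-predecessor $v\in N$. Since $c_i$ is full, some cell $y$ has row $v$ and column $c_i$. By (15), $y$ is not in $\mathit{Off}$. Hence $v=c_i$ by (14), and so $u'=c_{i+1}$.

Since $\mathit{right}^-$ is functional, column $c_{i+1}$ therefore contains at least as many cells as $N$ has elements. By (13), these cells have distinct rows. As $N$ is finite, $c_{i+1}$ is full. By induction, there is a cell for each pair $(c_i,c_j)$, and the tiles of these cells form the required tiling. □

## 7. Conclusion

We have classified DL-clauses by shape. Over arbitrary models and in the presence of basic clauses, the local, separated, and acyclic shapes form the only maximal decidable sets. For Horn rules over simple roles added to $\mathcal{SHOIQ}^+$, the maximal sets are the separated and the thin shapes. A decidable language that goes beyond these sets must restrict something other than shape, such as the use of role names or the range of variables.

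Our procedure for separated clauses is not goal-directed. Root introduction is applied to a given model in the proof, and the algorithm uses only the resulting bound. We have not proved a matching complexity lower bound, nor have we classified shapes over finite models. The conditions for pinning and blocking inspect only bounded neighborhoods, and it would be interesting to turn them into derivation rules of a hypertableau calculus.
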